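\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{A Short Proof of Double Robustness and Efficiency for\\ Instrumental Variable Estimators of Survival Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An instrumental variable can identify the effect of a treatment on the survival of compliers despite unmeasured confounding. Lee, Kennedy and Mitra (2020) found the efficient influence function of this effect under censoring and gave a doubly robust expansion of the resulting estimator. We derive both results, along with identification, from one elementary lemma. Subtracting the potential outcome from the summand of the estimator leaves two products, and the factors of each product are conditionally independent. The second-order bias can then be read off, and no nuisance function has to be differentiated. Our form of the expansion makes a necessary convergence condition explicit and allows misspecified limits. A telescoping sum extends the proof to the hazard-based estimator, for which we correct a norm in the remainder.
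\end{abstract}

\section{Introduction}

Observational comparisons of survival face two obstacles: treatment may depend on unrecorded prognostic factors, and event times may be censored. An instrumental variable (IV) addresses the first by identifying the local average treatment effect (LATE) among compliers (Angrist et al., 1996; Fr\"olich, 2007). For uncensored outcomes, inference on the LATE with flexible nuisance estimators is well understood (Chernozhukov et al., 2018). Lee, Kennedy and Mitra (2020), hereafter LKM, treated censored outcomes. Their Theorem~1 gives the efficient influence function, and their main result, Theorem~2, expands the associated estimator with a remainder made of products of nuisance errors. Their Theorem~3 is an analogue for discrete hazards. All our references to LKM concern the arXiv version of July 2020.

LKM use a separate calculation for each step. They identify the estimand, differentiate the identifying formula one factor at a time, and then compute the bias by repeated conditioning, recombining the terms until products appear. General theory offers another route. Product remainders for nested regressions are given by Rotnitzky et al.\ (2017), Luedtke et al.\ (2017) and Chernozhukov et al.\ (2022), and our bias bound is a two-stage formula of this type. Balkus et al.\ (2026) obtain influence functions by differentiating nested regressions recursively. Chen et al.\ (2026) obtain them from Neyman orthogonality under differentiability conditions. To use these results one must first express the problem as a sequence of regressions, or verify orthogonality and smoothness.

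We rely on two more elementary ideas, both known. The first is to compare an augmented inverse probability weighted summand (Robins et al., 1994) with the unobserved variable that it replaces. This is the textbook argument for double robustness of a mean (Lunceford and Davidian, 2004; Tsiatis, 2006); see Bai et al.\ (2013) for survival curves. The second is that an expansion with a second-order remainder determines the influence function (Kennedy, 2022; Kennedy et al., 2023).

Our contribution is to show that the textbook argument is enough for the censored IV problem. In each instrument arm, the numerator summand of LKM is an affine function of their denominator summand plus one weighted residual. Subtracting the potential outcome therefore produces the products in their remainder \emph{before} any expectation is taken; see \eqref{eq:idA} and \eqref{eq:idY}. This one step replaces the identification calculation, the influence function calculus and the recombination of bias terms.

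Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:est} describes the estimators and states the lemma and the efficiency result, and Section~\ref{sec:asy} states the expansions. Theorems~1--3 are numbered as in LKM. The Supporting Information contains the proofs, followed by two examples showing why two of the original statements need an adjustment.

\section{Setting}\label{sec:setting}

\subsection{Notation and data structure}

Each subject has covariates $X$, a binary instrument $Z$, a binary treatment $A$, an event time $T>0$ and a censoring time $C$. Put $Y_k=\I(T>k)$, $R=\I(T<C)$ and $I_z=\I(Z=z)$. The data are $n$ independent copies of $\mathcal O=(X,Z,A,R,RY_1,\dots,RY_\tau)\sim\PP$. We fix $t\le\tau$ and write $Y=Y_t$. The nuisance functions, collected in $\Theta$, are
\begin{align*}
\delta_z&=\PP(Z=z\mid X), & \omega_{za}&=\PP(R=1\mid X,Z=z,A=a),\\
\pi_z&=\PP(A=1\mid X,Z=z), & \mu_{za}&=\PP(Y=1\mid X,Z=z,A=a,R=1).
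\end{align*}
Where the cell $(Z,A)=(z,a)$ has probability zero given $X$, we fix arbitrary versions with values in $(0,1]$. We write $\PP_n$ for the sample average, $\PP f$ for the integral of $f$ with any estimates held fixed, and $\|f\|=(\PP|f|^2)^{1/2}$, where $|\cdot|$ is the Euclidean norm.

\subsection{Causal estimand}

Let $A^z$ and $Y_k^z$ be the treatment and survival status that would result from instrument value $z$. Let $Y_k^{A=a}$ be the survival status that would result from treatment $a$. We assume that compliers have positive probability. The LATE at time $t$ is
\[
\psi=\E\big(Y^{A=1}-Y^{A=0}\mid A^1>A^0\big)\in[-1,1].
\]

\subsection{Identification}

We use the following assumptions of LKM, for all $z,a$ and $k\le t$.
\begin{itemize}
\item[] (A1) Consistency: $A=A^Z$, and $Y_k=Y_k^{A=a}$ when $A=a$.
\item[] (A2) Ignorability: $Z\indep(Y_k^z,A^z)\mid X$.
\item[] (A3) Exclusion: $Y_k^z=Y_k^{A=a}$ when $A^z=a$.
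\item[] (A4) Censoring: $R\indep Y\mid X,Z,A$.
\item[] (A5) Positivity: $\delta_z>0$ and $\omega_{za}>0$ almost surely.
\item[] (A6) Monotonicity: $A^1\ge A^0$ almost surely.
\end{itemize}
Assumptions (A1) and (A3) give $(A,Y_k)=(A^Z,Y_k^Z)$ and $Y^1-Y^0=(Y^{A=1}-Y^{A=0})(A^1-A^0)$. By (A6), $A^1-A^0$ is the indicator of being a complier. Hence
\[
\psi=\psi_1/\psi_2,\qquad \psi_1=\E(Y^1-Y^0),\qquad \psi_2=\E(A^1-A^0)>0 .
\]

\section{Nonparametric Estimators}\label{sec:est}

\subsection{Estimator based on uncensored subjects}

Define
\begin{equation}\label{eq:M}
\Pi_z(\Theta)=\pi_z+\frac{I_z}{\delta_z}(A-\pi_z),\qquad
M_z(\Theta)=\mu_{z0}+(\mu_{z1}-\mu_{z0})\,\Pi_z(\Theta)+\frac{I_zR}{\delta_z\omega_{zA}}(Y-\mu_{zA}).
\end{equation}
These are the functions in Theorem~1 of LKM. In their expression for $M_z$, the terms that do not contain $R$ add up to $\mu_{z1}\Pi_z+\mu_{z0}(1-\Pi_z)$, and the others add up to the last term of \eqref{eq:M}. Put
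\[
M=M_1-M_0,\qquad \Pi=\Pi_1-\Pi_0,\qquad U=M-\psi\,\Pi .
\]
Given nuisance estimates $\hat\Theta$, the estimator is
\[
\hat\psi=\xi_n^{-1}\,\PP_nM(\hat\Theta),\qquad \xi_n=\PP_n\Pi(\hat\Theta).
\]

\begin{lemma}[Bias at arbitrary nuisance values]\label{lem}
Assume $(A,Y)=(A^Z,Y^Z)$, (A2) for $k=t$, (A4) and (A5). Let $\bar\Theta$ consist of functions of $X$ with values in $[0,1]$, such that the two ratios in \eqref{eq:B} are bounded. Then $|\PP M(\bar\Theta)-\psi_1|$ and $|\PP\Pi(\bar\Theta)-\psi_2|$ are both at most
\begin{equation}\label{eq:B}
B(\bar\Theta)=\sum_{z}\E\left|\Big(\frac{\delta_z}{\bar\delta_z}-1\Big)(\pi_z-\bar\pi_z)\right|
+\sum_{z,a}\E\left|\Big(\frac{\delta_z\omega_{za}}{\bar\delta_z\bar\omega_{za}}-1\Big)(\mu_{za}-\bar\mu_{za})\right| .
\end{equation}
\end{lemma}

Taking $\bar\Theta=\Theta$ gives identification: $\psi_1=\PP M(\Theta)$ and $\psi_2=\PP\Pi(\Theta)$. These formulas define $\psi_1$, $\psi_2$ and $\psi$ as functionals of the observed-data law. They agree with the formulas of LKM, because the weighted residuals in \eqref{eq:M} have mean zero given $X$. Write $\phi_1=M(\Theta)-\psi_1$ and $\phi_2=\Pi(\Theta)-\psi_2$, so that $U(\Theta)=\phi_1-\psi\phi_2$.

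As in LKM, efficiency refers to the nonparametric model for $\mathcal O$. We use the standard submodels $d\PP_e=(1+es)\,d\PP$, with $s$ bounded and $\PP s=0$. The efficient influence function is the mean-zero $\varphi\in L_2(\PP)$ for which $\psi(\PP_e)$ has derivative $\PP(\varphi s)$ at $e=0$ for every such $s$. It is unique because these scores are dense among mean-zero functions in $L_2(\PP)$ (van der Vaart, 1998, Section~25.3).

\begin{theorem}[Influence function of $\psi$]\label{thm:if}
Under (A1)--(A6), the efficient influence function of $\psi$ is
\[
U(\Theta)/\psi_2=\{(M_1-M_0)-\psi(\Pi_1-\Pi_0)\}/\psi_2 ,
\]
provided that this function has finite variance, as the definition requires.
\end{theorem}

\subsection{Estimator based on risk sets}

Now let $T$ and $C$ take positive integer values, and suppose that $(X,Z,A,\min(T,C),R)$ is observed. Here ties count as events, so $R=\I(T\le C)$. Let
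\[
S_{k,za}=\PP(T>k\mid X,Z=z,A=a),\qquad G_{k,za}=\PP(C>k\mid X,Z=z,A=a).
\]
In $\Theta$, the vectors $\bm S_{za}=(S_{k,za})_{k=1}^t$ and $\bm G_{za}=(G_{k-1,za})_{k=1}^t$ take the place of $\mu_{za}$ and $\omega_{za}$. Assumptions (A4) and (A5) become
\begin{itemize}
\item[] (A4*) $T\indep C\mid X,Z,A$.
\item[] (A5*) $\delta_z$, $S_{t,za}$ and $G_{t-1,za}$ are positive almost surely.
\end{itemize}
The estimator is $\tilde\psi=\xi_n^{-1}\PP_n\tilde M(\hat\Theta)$, where $\tilde M=\tilde M_1-\tilde M_0$ and
\begin{equation}\label{eq:Mh}
\tilde M_z(\Theta)=S_{t,z0}+(S_{t,z1}-S_{t,z0})\,\Pi_z(\Theta)
+\sum_{k=1}^t\frac{I_z\,\I(C\ge k)}{\delta_zG_{k-1,zA}}\,S_{t,zA}\Big(\frac{Y_k}{S_{k,zA}}-\frac{Y_{k-1}}{S_{k-1,zA}}\Big).
\end{equation}
This is observable: $\I(C\ge k)Y_{k-1}$ indicates being at risk at time $k$, and $\I(C\ge k)(Y_{k-1}-Y_k)$ indicates an observed event at time $k$.

In this subsection we follow what LKM use in the proof of their Theorem~3. Their main text differs in three details. It does not count ties as events, it omits $Z$ from (A4*), and its display (5) has an extra treatment probability in the denominator of the sum.

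\section{Asymptotic properties}\label{sec:asy}

All estimated probabilities take values in $[0,1]$. Consider the conditions
\begin{itemize}
\item[] (C1) Each component of $\hat\Theta$ lies in a fixed $\PP$-Donsker class, or $\hat\Theta$ is computed from an independent sample.
\item[] (C2) For some $\epsilon>0$, $\hat\delta_z\hat\omega_{za}\ge\epsilon$ for all $z,a$.
\end{itemize}
The remainder rate of LKM is
\[
r_n=\sum_{z,a}\|\delta_z\omega_{za}-\hat\delta_z\hat\omega_{za}\|\,\|\mu_{za}-\hat\mu_{za}\|+\sum_z\|\delta_z-\hat\delta_z\|\,\|\pi_z-\hat\pi_z\| .
\]

\begin{theorem}[Expansion of $\hat\psi$]\label{thm:main}
Assume (A1)--(A6), (C1) and (C2).
\begin{itemize}
\item[(a)] If $r_n=o_\PP(1)$, then $\xi_n=\psi_2+o_\PP(1)$ and $\hat\psi-\psi=O_\PP(r_n+n^{-1/2})$.
\item[(b)] If in addition $\|\hat\Theta-\Theta^*\|=o_\PP(1)$ for a fixed, possibly incorrect, $\Theta^*$, then
\[
\hat\psi-\psi=O_\PP(r_n)+\xi_n^{-1}(\PP_n-\PP)U(\Theta^*)+o_\PP(n^{-1/2}).
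\]
\end{itemize}
In particular, $\|\hat\Theta-\Theta\|=o_\PP(1)$ implies
\begin{equation}\label{eq:LKM}
\hat\psi-\psi=O_\PP(r_n)+\xi_n^{-1}(\PP_n-\PP)(\phi_1-\psi\phi_2)+o_\PP(n^{-1/2}).
\end{equation}
\end{theorem}

Display \eqref{eq:LKM} is the conclusion of Theorem~2 of LKM. Their statement does not list consistency of $\hat\Theta$, but their proof uses it when it discards an empirical process term. Example~1 in Section~\ref{sec:ex} shows that \eqref{eq:LKM} can fail without it. Parts (a) and (b) describe what holds under misspecification.

If $\hat\Theta$ is consistent and $r_n=o_\PP(n^{-1/2})$, the central limit theorem shows that $\sqrt n(\hat\psi-\psi)$ is asymptotically normal with mean zero and variance $\|U(\Theta)\|^2/\psi_2^2$. By Theorem~\ref{thm:if}, this is the efficiency bound. The same limit holds for cross-fitting with a fixed number of equal folds, as one sees by averaging \eqref{eq:LKM} over the folds.

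For the risk-set estimator, (C2) becomes
\begin{itemize}
\item[] (C2*) $1=\hat S_{0,za}\ge\dots\ge\hat S_{t,za}\ge\epsilon$ and $\hat\delta_z\hat G_{k-1,za}\ge\epsilon$ for all $z,a$ and $1\le k\le t$.
\end{itemize}

\begin{theorem}[Expansion of $\tilde\psi$]\label{thm:haz}
Assume (A1)--(A3), (A4*), (A5*), (A6), (C1) and (C2*). Then the assertions of Theorem~\ref{thm:main} hold for $\tilde\psi$, with $\tilde M$ in place of $M$ in the definitions of $U$ and $\phi_1$, and with $r_n$ replaced by
\[
\tilde r_n=\sum_{z,a}\|\delta_z\bm G_{za}-\hat\delta_z\hat{\bm G}_{za}\|\,\|\bm S_{za}-\hat{\bm S}_{za}\|+\sum_z\|\delta_z-\hat\delta_z\|\,\|\pi_z-\hat\pi_z\| .
\]
\end{theorem}

The rate $\tilde r_n$ involves the error of the survival curve at all times up to $t$. LKM state their bound with the error at time $t$ only, and Example~2 shows that this is not sufficient.

\section{Discussion}

Identification, efficiency and double robustness are three uses of Lemma~\ref{lem}. They come from evaluating it at the true nuisance functions, under a perturbed law, and at the estimated nuisance functions. The proof also explains the form of $r_n$. Each regression error is paired with the error in the probability of seeing the corresponding potential variable, which is $\delta_z$ for $A^z$ and $\delta_z\omega_{za}$ for $Y^z$. No lower bound on treatment probabilities is used, so one-sided noncompliance is covered. We have not considered the extension to continuous instruments in the supplement of LKM.

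\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Angrist, J.~D., Imbens, G.~W., and Rubin, D.~B. (1996). Identification of causal effects using instrumental variables. \emph{Journal of the American Statistical Association} \textbf{91}, 444--455.

Bai, X., Tsiatis, A.~A., and O'Brien, S.~M. (2013). Doubly-robust estimators of treatment-specific survival distributions in observational studies with stratified sampling. \emph{Biometrics} \textbf{69}, 830--839.

Balkus, S.~V., Testa, C., and Hejazi, N.~S. (2026). A Riesz representer perspective on targeted learning. arXiv:2604.21721.

Chen, Y., Kennedy, E.~H., and Balakrishnan, S. (2026). On the equivalence between Neyman orthogonality and pathwise differentiability. arXiv:2603.15817.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{The Econometrics Journal} \textbf{21}, C1--C68.

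Chernozhukov, V., Newey, W., Singh, R., and Syrgkanis, V. (2022). Automatic debiased machine learning for dynamic treatment effects and general nested functionals. arXiv:2203.13887.

Fr\"olich, M. (2007). Nonparametric IV estimation of local average treatment effects with covariates. \emph{Journal of Econometrics} \textbf{139}, 35--75.

Kennedy, E.~H. (2022). Semiparametric doubly robust targeted double machine learning: a review. arXiv:2203.06469.

Kennedy, E.~H., Balakrishnan, S., and Wasserman, L. (2023). Semiparametric counterfactual density estimation. \emph{Biometrika} \textbf{110}, 875--896.

Lee, Y., Kennedy, E.~H., and Mitra, N. (2020). Doubly robust nonparametric instrumental variable estimators for survival outcomes. arXiv:2007.12973. A revised version appeared in \emph{Biostatistics}.

Luedtke, A.~R., Sofrygin, O., van der Laan, M.~J., and Carone, M. (2017). Sequential double robustness in right-censored longitudinal models. arXiv:1705.02459.

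Lunceford, J.~K. and Davidian, M. (2004). Stratification and weighting via the propensity score in estimation of causal treatment effects: a comparative study. \emph{Statistics in Medicine} \textbf{23}, 2937--2960.

Robins, J.~M., Rotnitzky, A., and Zhao, L.~P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{Journal of the American Statistical Association} \textbf{89}, 846--866.

Rotnitzky, A., Robins, J.~M., and Babino, L. (2017). On the multiply robust estimation of the mean of the g-functional. arXiv:1705.08582.

Tsiatis, A.~A. (2006). \emph{Semiparametric Theory and Missing Data}. Springer.

van der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

van der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\endgroup

\newpage
\setcounter{section}{0}\setcounter{equation}{0}
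\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}{\Large\bf Supporting Information}\end{center}

\section{Proofs of the main results}

\begin{proof}[Proof of Lemma~\ref{lem}]
Evaluate \eqref{eq:M} at $\bar\Theta$. Since $(A,Y)=(A^z,Y^z)$ whenever $I_z=1$,
\begin{align}
\Pi_z-A^z&=\Big(\frac{I_z}{\bar\delta_z}-1\Big)(A^z-\bar\pi_z),\label{eq:idA}\\
M_z-Y^z&=(\bar\mu_{z1}-\bar\mu_{z0})(\Pi_z-A^z)+\Big(\frac{I_zR}{\bar\delta_z\bar\omega_{zA^z}}-1\Big)(Y^z-\bar\mu_{zA^z}).\label{eq:idY}
\end{align}
By (A2), $I_z$ and $A^z$ are independent given $X$, with means $\delta_z$ and $\pi_z$. By (A2) and then (A4),
\begin{equation}\label{eq:ind}
\E(I_zR\mid X,A^z=a,Y^z=y)=\delta_z\,\PP(R=1\mid X,Z=z,A=a,Y=y)=\delta_z\omega_{za},
\end{equation}
which does not depend on $y$. So $I_zR$ and $Y^z$ are independent given $X$ and $A^z=a$. Their means are $\delta_z\omega_{za}$ and $\mu_{za}$, the latter because further conditioning on $I_zR=1$ leaves the mean of $Y^z$ unchanged.

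The product in \eqref{eq:idA} and the last product in \eqref{eq:idY} therefore have as conditional means the two products in \eqref{eq:B}. They are integrable because the ratios are bounded. The coefficient $\bar\mu_{z1}-\bar\mu_{z0}$ is a function of $X$ with values in $[-1,1]$. Take expectations and subtract the case $z=0$ from the case $z=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:if}]
Let $d\PP_e=(1+es)\,d\PP$, where we may assume $|s|\le1$ and $|e|\le1/2$. Every nuisance function is a conditional probability, and the tilt multiplies its numerator and denominator by factors in $[1-|e|,1+|e|]$. Thus each nuisance function of $\PP_e$ equals that of $\PP$ times $1+O(e)$, uniformly in $X$.

Lemma~\ref{lem} applies under $\PP_e$, because potential variables satisfying its hypotheses can be constructed. Using the covariate law and nuisance functions of $\PP_e$, draw $X$. Given $X$, draw $Z$, $(A^0,Y^0)$ and $(A^1,Y^1)$ independently, with $Z\sim\mathrm{Ber}(\delta_1)$, $A^z\sim\mathrm{Ber}(\pi_z)$ and $Y^z\mid A^z\sim\mathrm{Ber}(\mu_{zA^z})$. Set $(A,Y)=(A^Z,Y^Z)$ and finally draw $R\sim\mathrm{Ber}(\omega_{ZA})$. This reproduces the law of $(X,Z,A,R,RY)$ under $\PP_e$.

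Apply the lemma under $\PP_e$, taking for $\bar\Theta$ the nuisance functions $\Theta$ of $\PP$. Every factor in \eqref{eq:B} is $O(e)$, so
\[
\psi_1(\PP_e)=\PP_eM(\Theta)+O(e^2)=\psi_1+e\,\PP(\phi_1s)+O(e^2).
\]
Likewise $\psi_2(\PP_e)=\psi_2+e\,\PP(\phi_2s)+O(e^2)$. The derivative of the ratio at $e=0$ is therefore $\PP\{(\phi_1-\psi\phi_2)s\}/\psi_2$, and $\phi_1-\psi\phi_2=U(\Theta)$ has mean zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By (C2), $\hat\delta_z$ and $\hat\omega_{za}$ take values in $[\epsilon,1]$, and so do their $L_2$ limits. On this range each $f\in\{U,\Pi\}$ is a bounded Lipschitz function of the nuisance values and of $(Z,A,R,RY)$. Hence (C1) gives the standard bounds
\begin{equation}\label{eq:emp}
(\PP_n-\PP)f(\hat\Theta)=O_\PP(n^{-1/2}),\qquad
(\PP_n-\PP)\{f(\hat\Theta)-f(\Theta^*)\}=o_\PP(n^{-1/2}),
\end{equation}
the second when $\|\hat\Theta-\Theta^*\|=o_\PP(1)$. For an independent training sample, both are Chebyshev's inequality conditional on that sample. In the Donsker case, we use that a Lipschitz function of finitely many uniformly bounded Donsker classes is Donsker (van der Vaart and Wellner, 1996, Theorem~2.10.6). The first bound is then tightness. The second holds because $(\PP_n-\PP)(\hat f-f^*)=o_\PP(n^{-1/2})$ whenever $\hat f$ lies in a Donsker class and $\|\hat f-f^*\|=o_\PP(1)$ for a fixed $f^*\in L_2(\PP)$ (van der Vaart, 1998, Lemma~19.24).

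The Cauchy--Schwarz inequality gives $B(\hat\Theta)\le r_n/\epsilon$. By Lemma~\ref{lem} and \eqref{eq:emp}, we have $\xi_n=\psi_2+O_\PP(r_n+n^{-1/2})$, which tends to $\psi_2>0$. Since $\psi_1=\psi\psi_2$ and $|\psi|\le1$, the lemma also gives $|\PP U(\hat\Theta)|\le2r_n/\epsilon$. Therefore
\[
\hat\psi-\psi=\xi_n^{-1}\,\PP_nU(\hat\Theta)=O_\PP(r_n)+\xi_n^{-1}(\PP_n-\PP)U(\hat\Theta).
\]
The two bounds in \eqref{eq:emp} give (a) and (b), respectively. If $\hat\Theta$ is consistent, then $r_n=o_\PP(1)$, and (b) with $\Theta^*=\Theta$ is \eqref{eq:LKM}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:haz}]
Hold $\hat\Theta$ fixed, and suppress the subscripts $z,A^z$ on $S$ and $G$. The residual telescopes:
\[
Y^z-\hat S_t=\sum_{k=1}^tD_k,\qquad D_k=\hat S_t\Big(\frac{Y_k^z}{\hat S_k}-\frac{Y_{k-1}^z}{\hat S_{k-1}}\Big).
\]
For \eqref{eq:Mh}, identity \eqref{eq:idY} thus becomes
\[
\tilde M_z-Y^z=(\hat S_{t,z1}-\hat S_{t,z0})(\Pi_z-A^z)+\sum_{k=1}^t\Big(\frac{I_z\,\I(C\ge k)}{\hat\delta_z\hat G_{k-1}}-1\Big)D_k .
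\]
Condition on $(X,A^z)$. By (A2), each $Y_l^z$ has mean $S_l$. Calculation \eqref{eq:ind}, with (A4*) in place of (A4), shows that $I_z\,\I(C\ge k)$ has mean $\delta_zG_{k-1}$ and is independent of each $Y_l^z$. Since $D_k$ is linear in $Y_k^z$ and $Y_{k-1}^z$, the $k$th summand has conditional mean
\begin{equation}\label{eq:hz}
\Big(\frac{\delta_zG_{k-1}}{\hat\delta_z\hat G_{k-1}}-1\Big)
\Big\{\frac{\hat S_t}{\hat S_k}(S_k-\hat S_k)-\frac{\hat S_t}{\hat S_{k-1}}(S_{k-1}-\hat S_{k-1})\Big\}.
\end{equation}
Both ratios inside the braces lie in $[0,1]$, and $S_0=\hat S_0=1$. The term $\Pi_z-A^z$ is handled as in Lemma~\ref{lem}, without any censoring assumption. Applying the Cauchy--Schwarz inequality over $X$ and $k$ gives
\[
|\PP\tilde M(\hat\Theta)-\psi_1|\le2\tilde r_n/\epsilon,\qquad |\PP\Pi(\hat\Theta)-\psi_2|\le\tilde r_n/\epsilon .
\]
Under (C2*), $\tilde M$ is a bounded Lipschitz function of the nuisance values and of finitely many observed indicators. The proof of Theorem~\ref{thm:main} now applies.
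\end{proof}

\section{Two examples}\label{sec:ex}

These examples are not used in the proofs. In both there are no covariates, and $Z$ is a fair coin independent of $(A^0,A^1)$, where $A^1\ge A^0$ and $0<\pi_0<\pi_1<1$. The event time is unaffected by treatment and independent of these variables, with $\PP(T>k)=2^{-k}$. Thus $\psi=0$. All nuisance estimates are constants, so (C1) holds.

\paragraph{Example 1 (consistency cannot be dropped from \eqref{eq:LKM}).}
Let $t=1$, with no censoring. Take $\hat\mu_{za}=1$ and all other estimates exact, so that $r_n=0$. Then $U(\hat\Theta)=2(2Z-1)(Y-1)$ and $U(\Theta)=2(2Z-1)(Y-\tfrac12)$. Hence
\[
\hat\psi-\psi-\xi_n^{-1}(\PP_n-\PP)U(\Theta)=\xi_n^{-1}\,\PP_n(1-2Z),
\]
which is not $o_\PP(n^{-1/2})$.

\paragraph{Example 2 (the error at time $t$ does not control the bias).}
Let $t=2$, and let $C$ have the law of $T$ and be independent of all other variables. Put $u=n^{-1/8}$. In the arm $z=1$, take $\hat S_1=\hat G_1=1/\{2(1+u)\}$ for both values of $a$. Let all other estimates be exact, including $\hat S_2=1/4$. The estimates are consistent and satisfy (C2*).

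If $\|\bm S_{za}-\hat{\bm S}_{za}\|$ were replaced by $\|S_{2,za}-\hat S_{2,za}\|$, the rate $\tilde r_n$ would vanish and the expansion would give $\tilde\psi-\psi=O_\PP(n^{-1/2})$. However, \eqref{eq:hz} equals $-u^2/4$ for $z=1$ and $k=2$, and every other bias term is zero. It follows that $n^{1/4}(\tilde\psi-\psi)\to-1/(4\psi_2)$ in probability.

\end{document}
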